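# Six Jurors, Not Five: The Limits of Label-Free Ranking for Ordered Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

On questions with at least three options, three experts reveal their reliabilities without an answer key, provided that those reliabilities are constant and not at chance, and that errors are uniform (Rozza et al., 2026). We determine what survives when reliabilities and errors depend on the question. We assume that answers are independent given the question and that the jury is *ordered*: a better expert never gives a wrong answer with higher probability than a worse one, and on some questions every advantage involves at least two wrong answers. Nobody has to beat chance.

With one answer each, six experts determine their ranking and five do not. Two ordered five-expert juries can have opposite rankings and identically distributed answers, even when every expert is 99% accurate. With repeated sampling, the ranking is identifiable exactly when there are at least six answers per question and at least three remain after any one expert is removed.

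We also find the minimax number of questions. For $N$ experts with $r$ samples each and margin $\delta$, where $Nr\ge6$ and $\delta\le\min\{1/(9N),r^{-1/2}\}$, it is, up to universal constants,
$$\frac{\log N}{r\delta^2}+\frac{\log N}{r^2N^3\delta^4}+\frac1{r^3N^9\delta^6}.$$
An answer key removes exactly the last two terms.

## 1 Introduction

Agreement among experts can be evidence of skill. It can also be evidence of a tempting wrong answer. A method that judges experts without labels has to separate the two.

Rozza et al. (2026) do so for language-model ensembles through the one-coin Dawid–Skene model. Their Proposition 1 shows that, with $K\ge3$ options, second- and third-order agreement determines every reliability once three experts differ from chance. The direction of the scale comes from the data: they do not assume that the experts are better than chance.

They do assume that each expert is equally reliable on all questions and spreads its errors uniformly. Their measurements depart from both assumptions. Their strongest model scores 80.8% on one source and 57.5% on another, and two wrong experts coincide ten to twelve points more often than independent errors predict.

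We ask how far the guarantee extends without those assumptions. We let difficulty and distractors vary freely, and keep only a common order of the experts. On some questions, all of them may prefer the same wrong answer. The direction can still be found, because improvement takes probability from several answers and gives it to one. Detecting this asymmetry takes three disjoint comparisons, and we prove that no method can manage with fewer.

We make three contributions for ordered juries. (1) We characterise the allocations of samples that identify the ranking. For single answers the threshold is six experts. (2) We determine exactly which rankings can be confused when five or fewer experts answer once. (3) We give matching lower and upper bounds on the number of questions, uniformly in the number of options. For a fixed pool and sample count, the cost of a margin $\delta$ rises from $\delta^{-2}$ with labels to $\delta^{-6}$ without them.

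## 2 Related work

**Constant reliabilities.** The latent-truth model is due to Dawid and Skene (1979). Parisi et al. (2014) rank classifiers through second moments, and Zhang et al. (2016) estimate confusion matrices through third moments. For binary one-coin workers, Bonald and Combes (2017) obtain identifiability from three informative workers and a positive average reliability. Stan and Napoletano (2026) note that the one-coin flip symmetry is exact only for two options. The closest result to ours is Proposition 1 of Rozza et al. (2026), from which we take the idea of orienting the scale by a third agreement moment. We apply it to differences between experts, which cancels the unknown behaviour of each question.

**Varying difficulty.** Whitehill et al. (2009), Jeong and Chung (2023) and Wullschleger et al. (2026) use parametric models of difficulty or confusion. Order assumptions come from nonparametric item response theory (Mokken, 1971). Shah et al. (2021) bring them to binary crowdsourcing, where they fix the direction by assuming that workers are no worse than chance.

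**Choosing a direction.** Chen et al. (2024) rank users from unkeyed multiple-choice answers. They prove recovery up to reversal for consistent responses. They then choose a direction by an entropy heuristic, on the grounds that able users concentrate on one answer. Our positive result makes a related intuition exact, and our lower bounds limit every rule for that choice.

**Counting labels.** Liu et al. (2023) and Nguyen et al. (2023) ask how many noisy labels identify a noise transition model. Their target is different: we identify an order when the distribution of questions is unrestricted and cannot be recovered. We know of no earlier threshold or minimax rate for this problem.

**Classical roots.** Lemma 1 is a form of the weight bound for semi-invariants of binary forms (see Olver, 1999). Sixth-power rates caused by two matching moments are familiar from multi-reference alignment, and our divergence calculation follows the method used there (Perry et al., 2019; Bandeira et al., 2020).

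## 3 Method

Section 3.1 gives a small example and Section 3.2 defines the model. Section 3.3 derives the statistics that recover the ranking, and Section 3.4 explains the modelling choices.

### 3.1 How three experts can hide their order

Table 1 describes three experts with accuracies 69.4%, 66.0% and 62.6%. On every question, expert 1 gives each wrong answer less often than expert 2, who gives it less often than expert 3.

| Truth | Share of questions | Expert 1 | Expert 2 | Expert 3 |
|---|---|---|---|---|
| A | 0.8 | (.82, .09, .09) | (.80, .10, .10) | (.78, .11, .11) |
| B | 0.1 | (.72, .19, .09) | (.80, .10, .10) | (.88, .01, .11) |
| C | 0.1 | (.72, .09, .19) | (.80, .10, .10) | (.88, .11, .01) |

*Table 1: Answer distributions over (A, B, C).*

Write $p=(.8,.1,.1)$ and draw one answer from each expert. The answer of expert 2 is independent of the others, and $P(a_1=v,a_3=v')=1.01\,p(v)p(v')$ for $v\ne v'$. Exchanging the best and worst experts therefore leaves the distribution of the answers unchanged.

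### 3.2 An ordered model of the testimony

Fix $N\ge2$ experts and a finite answer set $\mathcal V$ of size $K\ge3$. A *question* is a tuple $q=(z,p_1,\dots,p_N)$, where $z\in\mathcal V$ is the true answer and $p_e$ is the answer distribution of expert $e$. A *jury* is a probability distribution over questions.

Expert $e$ supplies $n_e\ge1$ draws from $p_e$, and all draws are independent given $q$. For language models sampled with separate randomness, this independence holds by construction. We observe the draws, labelled by expert, and call them the *testimony*. Put $n=\sum_en_e$ and $n_{\max}=\max_en_e$.

Expert $e$ *dominates* expert $f$ on $q$ if
$$d_{ef}(v):=p_f(v)-p_e(v)\ge0\qquad\text{for every }v\ne z.$$
Their accuracy gap and their *margin* are then
$$\Delta_{ef}=p_e(z)-p_f(z)=\sum_{v\ne z}d_{ef}(v),\qquad g_{ef}=\Delta_{ef}-\max_{v\ne z}d_{ef}(v).$$
The margin is positive when the advantage involves at least two wrong answers.

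A jury is *ordered* by a ranking if two conditions hold:

- Almost surely, every expert dominates all those ranked below it.
- With positive probability, all the margins are positive.

That ranking is then the ranking by average accuracy. The jury has *margin $\delta>0$* if $g_{ef}\ge\delta$ almost surely for all adjacent experts. Margins are superadditive along the ranking, so experts $k$ places apart then have $g_{ef}\ge k\delta$.

A question has *shared errors* if
$$p_e=\pi_e\mathbf 1_z+(1-\pi_e)\mu, \tag{1}$$
where $\mathbf 1_z$ is the point mass at $z$ and $\mu$ is a distribution on the wrong answers. In that case $g_{ef}=(\pi_e-\pi_f)(1-\max_v\mu(v))$. The one-coin model has uniform $\mu$ and the same $\pi$ on every question, so it is ordered whenever its reliabilities are distinct. Our upper bounds cover all ordered juries, while our lower bounds use only shared errors.

### 3.3 What agreement reveals

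A *mixed pair* $P=(s,t)$ consists of two draws from different experts. Its orientation $\omega(P)$ is $+1$ if $s$ comes from the better expert, and $-1$ otherwise. Let $X_P(v)=\mathbf 1\{a_s=v\}-\mathbf 1\{a_t=v\}$. For mixed pairs with no draw in common, define
$$A^2(P_1,P_2)=\mathbb E\sum_vX_{P_1}(v)X_{P_2}(v),\qquad A^3(P_1,P_2,P_3)=\mathbb E\sum_vX_{P_1}(v)X_{P_2}(v)X_{P_3}(v).$$
Both depend only on which draws coincide, so neither needs a list of options.

**Proposition 1 (Signs of agreement).** *In an ordered jury, $A^2(P_1,P_2)$ is nonzero with sign $\omega(P_1)\omega(P_2)$, and $A^3(P_1,P_2,P_3)$ is nonzero with sign $\omega(P_1)\omega(P_2)\omega(P_3)$.*

*Proof.* Reversing a pair negates $X_P$, so assume that all orientations are $+1$. Given $q$, the vectors $X_{P_j}$ are independent, with mean $\Delta_j$ at $z$ and $-d_j(v)$ elsewhere. The two conditional expectations are
$$\Delta_1\Delta_2+\sum_{v\ne z}d_1(v)d_2(v)\ge\Delta_1\Delta_2$$
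and
$$\Delta_1\Delta_2\Delta_3-\sum_{v\ne z}d_1(v)d_2(v)d_3(v)\ge\big(\Delta_1-\max_vd_1(v)\big)\Delta_2\Delta_3=g_1\Delta_2\Delta_3 .$$
Both are nonnegative, and both are positive with positive probability. ∎

### 3.4 Modelling choices

**Why dominance.** Ordering only the accuracies is not enough for any number of experts. If $p_e=(\frac13+2t_e,\frac13-t_e,\frac13-t_e)$, then declaring A or B to be true gives opposite rankings with the same testimony.

**Why a margin.** If the experts differ only in how they divide probability between two answers, exchanging the roles of those answers reverses the ranking.

**Why the ranking.** Average accuracies are not identifiable in this model. On a question where all experts have the same distribution, the truth can be reassigned without affecting the testimony. The ranking still tells us how to vote. If $e$ outranks $f$, the signed linear fusion $p_e(v)-p_f(v)$ is positive exactly at $v=z$ whenever $\Delta_{ef}>0$, even if both experts favour a wrong answer.

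## 4 Results

Section 4.1 settles how many answers each question needs, and Section 4.2 how many questions are needed. The longer proofs are in Appendices A to C.

### 4.1 The size of the jury

The ranking is *identifiable* if any two ordered juries with the same testimony distribution have the same ranking.

**Theorem 1 (Six answers).** *For every $K\ge3$, the ranking of an ordered jury is identifiable if and only if*
$$n\ge6\qquad\text{and}\qquad n-n_{\max}\ge3. \tag{2}$$
*If (2) fails, then for every ranking and every $\varepsilon\in(0,1)$ there are two juries with the same testimony distribution, one ordered by that ranking and one by its reverse. Both consist of finitely many questions, each with shared errors and all margins positive. In both, every expert has average accuracy at least $1-\varepsilon$.*

*Proof of sufficiency.* Condition (2) gives $\sum_e\min(n_e,3)\ge6$. Choose six draws, at most three from any expert, and list them grouped by expert. Pairing the $j$th with the $(j+3)$th gives disjoint mixed pairs $P_1,P_2,P_3$. By Proposition 1,
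$$\omega(P_1)=\operatorname{sign}\big[A^3(P_1,P_2,P_3)\,A^2(P_2,P_3)\big],$$
and likewise for $P_2$ and $P_3$. Any mixed pair $P$ is disjoint from some $P_j$, and then $\omega(P)=\omega(P_j)\operatorname{sign}A^2(P,P_j)$. ∎

Appendix A proves the converse. It shows that any statistic separating the two directions would produce a polynomial that vanishes to a higher order than its degree allows.

**Remark 1.** Repeated sampling changes what can be learned. Two experts can be ranked from three samples each. They cannot be ranked from two samples of one and a million of the other.

Call two rankings *confusable* if they order two juries with the same testimony distribution.

**Proposition 2 (Smaller juries).** *Let $K\ge3$ and let each expert answer once.*

1. *For $N\le3$, any two rankings are confusable.*
2. *For $N=4$, the ranking $abcd$ is confusable exactly with itself, $badc$, $cdab$ and $dcba$.*
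3. *For $N=5$, a ranking is confusable exactly with itself and its reverse.*

Five experts thus reveal their median member, but cannot tell their best from their worst.

### 4.2 The number of questions

Let every expert supply $r$ draws. Let $Q^*$ be the least number of independent questions from whose testimony some estimator returns the whole ranking with probability at least $0.9$, for every ordered jury with margin $\delta$. Define $Q^*_{\rm lab}$ in the same way for estimators that also see the true answers. We write $\asymp$, $\lesssim$ and $\gtrsim$ for comparisons up to universal constants.

**Theorem 2 (The price of the answer key).** *Let $K\ge3$, $N\ge2$, $Nr\ge6$ and $0<\delta\le\min\{1/(9N),r^{-1/2}\}$. Then*
$$Q^*\asymp\frac{\log N}{r\delta^2}+\frac{\log N}{r^2N^3\delta^4}+\frac1{r^3N^9\delta^6},\qquad Q^*_{\rm lab}\asymp\frac{\log N}{r\delta^2}. \tag{3}$$
*The upper bounds are attained in polynomial time without knowledge of $\delta$ or $K$. The lower bounds hold for juries with shared errors. If also $\delta\le1/(2500N)$, they hold even when every expert has average accuracy above $0.92$.*

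Every jury with margin $\delta$ has $(N-1)\delta\le1$, so the condition $\delta\le1/(9N)$ costs only a constant factor in the range. With $S=rN^3\delta^2$, the theorem gives
$$\frac{Q^*}{Q^*_{\rm lab}}\asymp1+\frac1S+\frac1{S^2N^3\log N}.$$
For ranking, agreement therefore replaces labels at constant cost exactly when $S$ is bounded away from zero.

**Remark 2.** In the one-coin model,
$$P(a_e=a_k)-P(a_f=a_k)=(\pi_e-\pi_f)\frac{K\pi_k-1}{K-1}.$$
A fixed pool of three or more experts, all 92% accurate, can thus be ranked from $O(\delta^{-2})$ unlabelled questions. Theorem 2 shows that this speed depends on the one-coin assumptions. Equally accurate ordered experts can require order $\delta^{-6}$.

**Remark 3.** Pairwise statistics fail at every jury size. In the oppositely ranked juries of Appendix B, any two draws have the same joint distribution. A method that reads only the population pairwise tables, such as OW-L (Ai et al., 2026), cannot rank both correctly.

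## 5 Conclusion

The guarantee of Rozza et al. extends, as a guarantee about ranking, to ordered juries with arbitrary difficulty and distractors. The extension has an exact cost. Three answers per question must become six, and close experts need a number of questions that grows with the sixth power of the inverse margin. No estimator improves on either requirement.

## Limitations

The results need a common order on all questions. This fails for pools of specialists, including the full benchmark of Rozza et al., so it is best read as an assumption within one task. With greedy decoding, $q$ must be read as a latent question type, and conditional independence becomes a real assumption.

The general counterexamples in Theorem 1 come from a separation argument, which gives no numerical value for their margins. Theorem 2 requires the margin on every question, and its constants are not optimised. We report no experiments.

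## References

- Ai, Pan, Simchi-Levi, Tambe and Xu (2026). Beyond majority voting: LLM aggregation by leveraging higher-order information. *ICML*.
- Bandeira, Niles-Weed and Rigollet (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*.
- Bonald and Combes (2017). A minimax optimal algorithm for crowdsourcing. arXiv:1606.00226.
- Chen, Mitra, Ravi and Gatterbauer (2024). HITSnDIFFs: From truth discovery to ability discovery by recovering matrices with the consecutive ones property. arXiv:2401.00013.
- Dawid and Skene (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*.
- Harris (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*
- Jeong and Chung (2023). Recovering top-two answers and confusion probability in multi-choice crowdsourcing. arXiv:2301.00006.
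- Liu, Cheng and Zhang (2023). Identifiability of label noise transition matrix. *ICML*.
- Mokken (1971). *A Theory and Procedure of Scale Analysis*.
- Nguyen, Do and Carneiro (2023). Towards the identifiability in noisy label learning: A multinomial mixture modelling approach. arXiv:2301.01405.
- Olver (1999). *Classical Invariant Theory*.
- Parisi, Strino, Nadler and Kluger (2014). Ranking and combining multiple predictors without labeled data. *PNAS*.
- Perry, Weed, Bandeira, Rigollet and Singer (2019). The sample complexity of multireference alignment. *SIAM J. Math. Data Sci.*
- Rockafellar (1970). *Convex Analysis*.
- Rozza, Mambelli, Motta and Taresch (2026). A jury, not an electorate: Label-free reliability estimation for ensembles of language models. arXiv:2610.21085.
- Shah, Balakrishnan and Wainwright (2021). A permutation-based model for crowd labeling: Optimal estimation and robustness. arXiv:1606.09632.
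- Stan and Napoletano (2026). Counting moves, weighing voices. arXiv:2610.02005.
- Whitehill, Ruvolo, Wu, Bergsma and Movellan (2009). Whose vote should count more. *NeurIPS*.
- Wullschleger, Zarharan, Daly, Pouly and Foster (2026). Learning from crowds with unsupervised item response models. arXiv:2611.34602.
- Zhang, Chen, Zhou and Jordan (2016). Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *JMLR*.

## A Proofs of Theorem 1 and Proposition 2

### A.1 Flat polynomials

Call a real polynomial in $x_1,\dots,x_N$ *$k$-flat* if it and all its partial derivatives of order less than $k$ vanish on the diagonal $\{(t,\dots,t)\}$.

**Lemma 1.** *If a nonzero $k$-flat polynomial has degree at most $n_e$ in each $x_e$, then $n\ge2k$ and $n-n_{\max}\ge k$.*

*Proof.* The operator $\partial=\sum_e\partial/\partial x_e$ differentiates along the diagonal, so it preserves $k$-flatness. It also preserves the degree bounds and lowers the total degree. Applying it as often as possible gives a nonzero $k$-flat polynomial $G$ with $\partial G=0$.

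Let $H$ be a nonzero homogeneous component of $G$, of degree $d$. Flatness at the origin gives $d\ge k$. Also $\partial H=0$, so $H$ is unchanged when a common constant is added to its arguments.

Subtracting $x_e$ from all arguments shows that $H$ stays nonzero when $x_e$ is set to zero. Hence $d\le n-n_e$ for every $e$.

Next,
$$H^*(x)=H(1/x_1,\dots,1/x_N)\prod_ex_e^{n_e}$$
is a nonzero polynomial of degree $n-d$. Since
$$H(1/x_1,\dots,1/x_N)=H(1/x_1-1,\dots,1/x_N-1),$$
$H^*$ vanishes to order at least $d$ at $(1,\dots,1)$. Hence $d\le n-d$. ∎

### A.2 Separating statistics are flat

For a ranking $\sigma$, let $O_\sigma\subset\mathbb R^N$ be the open cone of vectors that decrease strictly along $\sigma$. A *$\sigma$-question* is a question of the form (1) with $\pi\in O_\sigma\cap(0,1)^N$ and with $\mu$ positive on every wrong answer. All its margins are positive because $K\ge3$.

For a real function $f$ of the testimony, let $F_{z,\mu}(\pi)$ be its expectation on the question (1). This is a polynomial of degree at most $n_e$ in $\pi_e$. Say that $f$ *separates* $\sigma$ from $\tau$ if its expectation is nonnegative on all $\sigma$-questions and nonpositive on all $\tau$-questions. Below, $\mu$ is always positive on every wrong answer.

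**Lemma 2.** *If $f$ separates $\sigma$ from $\tau$, every $F_{z,\mu}$ is $2$-flat. If moreover $\tau$ is the reverse of $\sigma$, every $F_{z,\mu}$ is $3$-flat.*

*Proof.* Let $\Phi(p_1,\dots,p_N)$ be the expectation of $f$, as a polynomial in the answer distributions. Fix a strictly positive distribution $p$ on $\mathcal V$. For each $z$, put
$$h_z(u)=\Phi\big(p+u_1(\mathbf 1_z-p),\dots,p+u_N(\mathbf 1_z-p)\big).$$
With $t=p(z)$ and $\mu=p(\,\cdot\mid\mathcal V\setminus\{z\})$, we have
$$h_z(u)=F_{z,\mu}\big(t+(1-t)u_1,\dots,t+(1-t)u_N\big). \tag{4}$$
Near the origin, $h_z$ is therefore nonnegative on $O_\sigma$ and nonpositive on $O_\tau$. Continuity gives $h_z(0)=0$, so the linear part $\ell_z$ of $h_z$ is nonnegative on $O_\sigma$.

By the chain rule,
$$\ell_z(u)=\sum_eu_e\,\nabla_e\Phi(p,\dots,p)\cdot(\mathbf 1_z-p).$$
Since $\sum_zp(z)(\mathbf 1_z-p)=0$, we get $\sum_zp(z)\ell_z=0$. Every $\ell_z$ thus vanishes on the open set $O_\sigma$, and hence identically.

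It follows that the quadratic part of $h_z$ is nonnegative on $O_\sigma$ and nonpositive on $O_\tau$. If $\tau$ reverses $\sigma$, then $O_\tau=-O_\sigma$. A quadratic form is even, so in that case it vanishes too.

Every triple $(z,\mu,t)$ with $0<t<1$ arises from some $p$. By (4), the required derivatives of $F_{z,\mu}$ vanish on a segment of the diagonal. Being polynomials, they vanish on all of it. ∎

### A.3 From flatness to identical testimony

We use Theorem 11.3 of Rockafellar (1970). If two nonempty convex subsets of a finite-dimensional space have disjoint relative interiors, then some affine function is nonnegative on the first, nonpositive on the second, and not identically zero on their union.

**Lemma 3.** *Suppose that every $f$ separating $\sigma$ from $\tau$ has $F_{z,\mu}\equiv0$ for all $z,\mu$. Then, for every $\varepsilon\in(0,1)$, some finite mixture of $\sigma$-questions and some finite mixture of $\tau$-questions have the same testimony distribution, with all average accuracies at least $1-\varepsilon$.*

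*Proof.* For $\rho\in\{\sigma,\tau\}$, let $\mathcal C_\rho$ be the convex hull of the testimony distributions of $\rho$-questions. On probability vectors, every affine function is the expectation of some $f$. By the hypothesis and the separation theorem, the relative interiors of $\mathcal C_\sigma$ and $\mathcal C_\tau$ share a point $L$.

It remains to raise the accuracies. Fix an answer $z_0$, and let $L_0$ be the distribution under which all draws equal $z_0$. Let $L_\rho$ be the testimony distribution of a $\rho$-question with truth $z_0$ and all $\pi_e>1-\varepsilon/2$. As these reliabilities tend to one, $L_\rho\to L_0$. In particular, $L_0$ lies in the affine hull of $\mathcal C_\rho$.

Put $\lambda=\varepsilon/2$. Since $L$ is relatively interior, we can take $L_\rho$ so close to $L_0$ that
$$L'_\rho=L+\frac{1-\lambda}{\lambda}(L_0-L_\rho)\in\mathcal C_\rho .$$
The mixture $(1-\lambda)L_\rho+\lambda L'_\rho$ equals $(1-\lambda)L_0+\lambda L$ for both values of $\rho$. Its average accuracies are at least $(1-\varepsilon/2)^2\ge1-\varepsilon$. ∎

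*Proof of necessity in Theorem 1.* Suppose that (2) fails, and let $f$ separate a ranking from its reverse. By Lemma 2, every $F_{z,\mu}$ is $3$-flat. By Lemma 1, it is zero. Lemma 3 supplies the two juries. ∎

### A.4 Proof of Proposition 2

*At most three experts.* Lemma 1 shows that every $2$-flat polynomial with the given degree bounds is zero. Lemmas 2 and 3 therefore apply to any two rankings.

*Four experts.* Let $F=\sum_Ic_I\prod_{e\in I}x_e$ be $2$-flat. Then $c_\emptyset=0$, and
$$\sum_{I\ni e,\ |I|=d}c_I=0\qquad\text{for all }e\text{ and }d\ge1.$$
For $d=1,3,4$, these equations force all coefficients of degree $d$ to vanish. For $d=2$, adding the equations for experts 1 and 2 and subtracting those for 3 and 4 gives $c_{12}=c_{34}$. Similarly, $c_{13}=c_{24}$ and $c_{14}=c_{23}$.

Thus $F$ is invariant under the three double transpositions of the experts. If one of them takes $\sigma$ to $\tau$, then $F$ takes the same values on $O_\sigma\cap(0,1)^4$ and $O_\tau\cap(0,1)^4$. For a separating $f$, those values must be zero, so $F_{z,\mu}\equiv0$. Lemma 3 shows that the four listed rankings are confusable.

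Conversely, Proposition 1 determines
$$\omega(a,b)\,\omega(c,d),\qquad\omega(a,c)\,\omega(b,d),\qquad\omega(a,d)\,\omega(b,c).$$
Double transpositions preserve these products. Given a ranking confusable with $abcd$, apply one, if necessary, to put $a$ first. The three products then force the order $abcd$.

*Five experts.* Proposition 1 determines $\omega(P)\omega(P')$ for disjoint pairs. Two distinct pairs that overlap are both disjoint from the pair of remaining experts, so their product is also determined. This fixes the ranking up to reversal, and Theorem 1 shows that the reversal is confusable. ∎

## B Proof of the lower bounds in Theorem 2

Put
$$\alpha=\sqrt r\,\delta\le1,\qquad\beta=\min(1,N^{3/2}\alpha).$$
The claim (3) is equivalent to
$$Q^*\asymp\frac{\log N}{\alpha^2\beta^2}+\frac1{\beta^6},\qquad Q^*_{\rm lab}\asymp\frac{\log N}{\alpha^2}. \tag{5}$$

We use Fano's inequality in the following form. Suppose that $m\ge2$ juries have distinct rankings, and that each observation distribution has Kullback–Leibler divergence at most $\kappa$ from a common distribution. Success with probability $0.9$ from $Q$ questions then requires
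$$Q\kappa\ge0.9\log m-0.33\ge0.4\log m. \tag{6}$$

**The juries.** Use three answers, with base distribution $p=(1-2\theta,\theta,\theta)$. Take $\theta=1/3$ in general, and $\theta=1/50$ for the high-accuracy claim. In either case $N\delta\le\theta^2$. Put $B=1/\theta$, which we treat as a constant.

For $u\in\mathbb R^N$, the jury $J_u$ draws $z\sim p$ and sets $p_e=p+u_e(\mathbf 1_z-p)$. Equivalently,
$$p_e(a)=p(a)\big(1+u_e\chi_z(a)\big),\qquad\chi_z(a)=\frac{\mathbf 1\{a=z\}}{p(z)}-1 .$$
Let $u_e=B\delta\,(\frac{N+1}2-e)$, and let $u'$ be any permutation of $u$. Since $|\chi_z|\le B$ and $|u_e|\le\theta/2$, we have $|u_e\chi_z|\le1/2$, so these are valid distributions.

Errors are shared, and the margin between adjacent experts is $\theta B\delta=\delta$. The average accuracy of expert $e$ is $\|p\|_2^2+u_e(1-\|p\|_2^2)$, which exceeds $0.92$ when $\theta=1/50$.

**With labels.** Let $u'$ exchange two adjacent experts. Given $z$, the distributions of $2r$ draws change, each by $\chi^2$-divergence at most
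$$2(B\delta)^2\sum_ap(a)\chi_z(a)^2\le2B^3\delta^2.$$
The divergence for a labelled question is thus at most $4B^3\alpha^2$. Applying (6) to $u$ and its $N-1$ adjacent exchanges gives
$$Q^*\ge Q^*_{\rm lab}\gtrsim\alpha^{-2}\log N .$$
This proves the labelled lower bound, and also the unlabelled one when $\beta=1$. Assume from now on that $\beta<1$.

**Without labels.** Index $u$ and $u'$ by draws, repeating each expert's coordinate $r$ times. Then
$$U:=\|u\|_2^2=\|u'\|_2^2\le B^2\beta^2 .$$
Write $u_I=\prod_{t\in I}u_t$ for a set $I$ of draws. Relative to $P_0=p^{\otimes Nr}$, the testimony distribution $P_u$ has density
$$L_u=\sum_zp(z)\prod_t\big(1+u_t\chi_z(a_t)\big)=\sum_Iu_I\psi_I,\qquad\psi_I=\sum_zp(z)\prod_{t\in I}\chi_z(a_t).$$

Under $P_0$, each $\chi_z(a_t)$ has mean zero and second moment at most $B$. The $\psi_I$ are therefore orthogonal, with $\mathbb E_0\psi_I^2\le B^{|I|}$. Moreover $\sum_zp(z)\chi_z(a)=0$ for every $a$, so $\psi_I=0$ when $|I|=1$.

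The same identity, Jensen's inequality, and $\log(1+w)\ge w-w^2$ for $|w|\le1/2$ give
$$L_u\ge\exp\Big(\sum_t\sum_zp(z)\log\big(1+u_t\chi_z(a_t)\big)\Big)\ge e^{-B^2U}\gtrsim1 .$$
Consequently,
$$\mathrm{KL}(P_{u'}\|P_u)\le\mathbb E_0\frac{(L_{u'}-L_u)^2}{L_u}\lesssim\sum_{k\ge2}B^k\sum_{|I|=k}(u_I-u'_I)^2 . \tag{7}$$

*Adjacent exchanges.* Here $\|u-u'\|_2^2=2B^2\alpha^2$. Telescoping the tensor powers gives
$$\sum_{|I|=k}(u_I-u'_I)^2\le\frac{\|u^{\otimes k}-u'^{\otimes k}\|_2^2}{k!}\le\frac{k^2U^{k-1}}{k!}\|u-u'\|_2^2 .$$
So (7) is $O(\alpha^2\beta^2)$, and (6) yields $Q^*\gtrsim\alpha^{-2}\beta^{-2}\log N$.

*Reversal.* Take $u'=-u$. Only sets of odd size at least three contribute to $L_u-L_{u'}$. Any two draws therefore have the same joint distribution in both juries, as claimed in Remark 3. The sum in (7) is at most
$$4\sum_{k\ge3}\frac{(BU)^k}{k!}\lesssim\beta^6.$$
Applying (6) with $m=2$ gives $Q^*\gtrsim\beta^{-6}$. ∎

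## C Proof of the upper bounds in Theorem 2

Averaging the statistics of Proposition 1 over many draws reduces their noise, but rare questions with large gaps can then dominate their variance. We use bounded statistics with the same signs. Let $\phi(t)=\max\{-1,\min\{1,t/4\}\}$.

### C.1 Bounded agreement statistics

**Lemma 4.** *Let $\xi_1,\dots,\xi_M\in\{-1,0,1\}$ be independent, with means $m_i\ge0$. Then*
$$\mathbb E\,\phi\Big(\frac{\sum_i\xi_i}{\sqrt M}\Big)\ge\frac1{16}\min\Big(1,\frac{\sum_im_i}{\sqrt M}\Big).$$

*Proof.* Generate $\xi_i$ by forcing it to equal $1$ with probability $m_i$, and otherwise drawing it from a symmetric distribution. Condition on the forced indices, and let $\lambda$ be their number divided by $\sqrt M$. The normalised sum is $\lambda+R$, where $R$ is symmetric with variance at most one.

The function $\phi$ is odd and nondecreasing, and $P(|R|\le2)\ge3/4$. Hence the conditional expectation is
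$$\tfrac12\,\mathbb E\big[\phi(R+\lambda)-\phi(R-\lambda)\big]\ge\tfrac3{16}\min(1,\lambda)\ge\tfrac3{16}(1-e^{-\lambda}).$$
Finally, with $t=\sum_im_i/\sqrt M$,
$$\mathbb Ee^{-\lambda}=\prod_i\big(1-m_i(1-e^{-1/\sqrt M})\big)\le e^{-t/2},$$
and $1-e^{-t/2}\ge\min(1,t)/3$. ∎

The labelled upper bound follows at once. For two experts, match their $r$ draws and apply Lemma 4 to the differences of the correctness indicators. The resulting statistic is bounded by one. Its mean has the sign of their orientation and absolute value at least $\alpha/16$. Hoeffding's inequality and a union bound give $Q^*_{\rm lab}\lesssim\alpha^{-2}\log N$.

For the unlabelled bound, a *contrast* $W$ is a list of $M$ disjoint mixed pairs $(s_i,t_i)$ with a common orientation $\omega(W)$. If the experts in every pair are at least $k$ places apart, we assign it *strength* $\min(1,k\delta\sqrt M)$.

For each question, colour the answers independently and uniformly by $h:\mathcal V\to\{1,2,3\}$. Only observed answers need to be coloured. For a colour $c$, put
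$$Y_c(W)=\phi\Big(\frac1{\sqrt M}\sum_i\big[\mathbf 1\{h(a_{s_i})=c\}-\mathbf 1\{h(a_{t_i})=c\}\big]\Big).$$

**Lemma 5.** *There is a universal $c_0>0$ with the following property. In an ordered jury with margin $\delta$, contrasts $W_j$ on disjoint sets of draws, with orientations $\omega_j$ and strengths $w_j$, satisfy*
$$\omega_1\omega_2\,\mathbb E[Y_1(W_1)Y_1(W_2)]\ge c_0w_1w_2,$$
$$\omega_1\omega_2\omega_3\,\mathbb E[Y_1(W_1)Y_2(W_2)Y_3(W_3)]\ge c_0w_1w_2w_3 .$$

*Proof.* Since $\phi$ is odd, assume that all orientations are $+1$. Fix the question. Let $d_j$ be the average of $d_{ef}$ over the pairs of $W_j$, viewed as a measure on the wrong answers. Its total mass exceeds its largest atom by at least $\gamma_j=k_j\delta$.

Given $h$, Lemma 4 yields
$$\begin{aligned}\mathbb E[Y_c(W_j)\mid q,h]&\ge\tfrac1{16}\min\big(1,\sqrt{M_j}\,d_j\{h\ne c\}\big)&&\text{if }h(z)=c,\\-\mathbb E[Y_c(W_j)\mid q,h]&\ge\tfrac1{16}\min\big(1,\sqrt{M_j}\,d_j\{h=c\}\big)&&\text{if }h(z)\ne c.\end{aligned}\tag{8}$$
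The factors in each product are conditionally independent. In the first product, their means are both nonnegative or both nonpositive. In the second, one mean is nonnegative and two are nonpositive. Both products thus have nonnegative conditional expectation for every $h$.

It suffices to show that, with probability at least $1/96$,
$$h(z)=1,\quad d_1\{h\ne1\}\ge\frac{\gamma_1}{12},\quad d_2\{h=2\}\ge\frac{\gamma_2}{12},\quad d_3\{h=3\}\ge\frac{\gamma_3}{12}. \tag{9}$$
On this event, (8) bounds the absolute conditional mean of the $j$th factor below by $w_j/192$, in either product. When there are only two contrasts, set $d_3=d_2$ and $\gamma_3=\gamma_2$.

List the wrong answers in any order. For $j=2,3$, let $i_j$ be the first index at which the cumulative $d_j$-mass reaches $\gamma_j/2$. By the bound on the largest atom, the mass strictly after $i_j$ is also at least $\gamma_j/2$. Assign its prefix to the measure with the smaller index, and its suffix to the other, breaking a tie arbitrarily. This gives disjoint sets $T_2,T_3$ with $d_j(T_j)\ge\gamma_j/2$. Let $T_1$ consist of all wrong answers.

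First reveal $H=\{h\ne1\}$. By Markov's inequality, each of the three events
$$d_j(T_j\cap H)\ge d_j(T_j)/3$$
has probability at least $1/2$. They are increasing in $H$, and increasing events of independent bits are positively correlated (Harris, 1960). They therefore hold together with probability at least $1/8$. Independently, $z\notin H$ with probability $1/3$.

Now colour each element of $H$ with 2 or 3 by a fair coin. For $j=2,3$, symmetry shows that at least half of $d_j(T_j\cap H)$ receives colour $j$ with probability at least $1/2$. These two events are independent because $T_2$ and $T_3$ are disjoint. This proves (9). ∎

### C.2 The estimator

**Small pools: $N\le20$.** From each expert's draws, form $b=\lceil6/N\rceil$ batches of size $\lfloor r/b\rfloor\ge r/6$. This is possible because $Nr\ge6$. The numbers of batches satisfy (2), and any two batches from different experts form a contrast of strength at least $\alpha/3$.

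Run the sufficiency proof of Theorem 1 with batches in place of draws, and with Lemma 5 in place of Proposition 1. It needs the signs of a bounded number of means, each of absolute value $\gtrsim\alpha^3$. By Hoeffding's inequality, $O(\alpha^{-6})=O(\beta^{-6})$ questions suffice.

**Large pools: $N>20$.** Use three independent sets of
$$Q\ge C\big(\alpha^{-2}\beta^{-2}\log N+\beta^{-6}\big)$$
questions, one for each step below. Put $\eta=\sqrt{2\log(200N^4)/Q}$. By Hoeffding's inequality, any $N^4$ statistics bounded by one have all their empirical means within $\eta$ of their expectations, with probability at least $0.99$. For large enough $C$, we have $\eta\le c_0\alpha\beta/300$.

*Step 1: a rough order, up to reversal.* Regard each pair of experts $P$, listed by index, as a contrast with $M=r$. Call it *far* if its experts are more than $N/10$ places apart. A far pair has strength at least $\min(1,N\alpha)/10$. Since $\min(1,N\alpha)^2\ge\alpha\beta$, disjoint far pairs satisfy
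$$\big|\mathbb E[Y_1(P)Y_1(P')]\big|\ge c_0\alpha\beta/100\ge3\eta .$$

Build a graph whose vertices are the pairs of experts. Join two disjoint pairs when the empirical mean of $Y_1(P)Y_1(P')$ exceeds $\eta$ in absolute value. With probability at least $0.99$, every edge carries the correct sign $\omega(P)\omega(P')$, and all disjoint far pairs are joined.

At most $N^2/10$ pairs are not far, and at most $4N$ pairs meet one of two given pairs. Since $N>20$, any two far pairs have a common far neighbour, and the far pairs form a majority of the vertices. The largest component therefore contains them all.

Orient one pair in that component arbitrarily and propagate the signs. The resulting comparisons all agree with a ranking $\rho$, which is either the true ranking or its reverse. Choose any order consistent with them. It agrees with $\rho$ on all far pairs, so it places each expert within $N/10$ of its position in $\rho$.

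*Step 2: the direction.* Let $m=\lfloor N/10\rfloor\ge N/20$. Divide the first $3m$ experts of the rough order into three groups of size $m$, and do the same with the last $3m$. For $j=1,2,3$, match the draws of the $j$th leading group with those of the $j$th trailing group.

In $\rho$, every leading expert precedes every trailing expert by at least $N/5$ places. We thus obtain disjoint contrasts $W_1,W_2,W_3$ with a common orientation $\omega_*$ and strength at least
$$\min\big(1,\tfrac{N\delta}5\sqrt{mr}\big)\ge\beta/25 .$$
By Lemma 5, the mean of $Y_1(W_1)Y_2(W_2)Y_3(W_3)$ has sign $\omega_*^3=\omega_*$ and absolute value $\gtrsim\beta^3$. Since $Q\ge C\beta^{-6}$, the second set of questions gives this sign with probability at least $0.99$.

*Step 3: the exact order.* Every pair of experts $P$ has strength at least $\alpha$ and is disjoint from some $W_j$. The mean of $Y_1(P)Y_1(W_j)$ has sign $\omega(P)\omega_*$ and absolute value at least $c_0\alpha\beta/25>\eta$. With probability at least $0.99$, the third set of questions gives all these signs, and hence the ranking.

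The total failure probability is at most $0.03$. The procedure runs in polynomial time and uses neither $\delta$ nor $K$. This proves the upper bound in (5), and with Appendix B it proves Theorem 2. ∎
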